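\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\title{The Complexity of Robust Evidence Certificates\\ for Every Datalog Program under Correlated Source Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust certificate is a set of evidence records that still entails a conclusion after any $k$ sources are withdrawn. We determine which rule sets allow a cheapest certificate to be computed efficiently. Fix any Datalog program and goal, and let each record depend on at most one source, which may supply many records. With $k$ in the input, synthesis is polynomial if the query is join-free, and its decision version is $\Sigma_2^P$-complete otherwise. With $k$ as a parameter, synthesis is fixed-parameter tractable if the query is inversion-free, and $\Wone$-hard otherwise. With $k\geq1$ fixed, it is polynomial if the query is bounded, that is, expressible without recursion. For every unbounded query, unless $\FPT=\Wone$, no polynomial algorithm achieves a constant approximation ratio, and none finds the optimum even with unit costs, three sources, and one failure. The results place no restriction on arity, self-joins, connectivity, or the form of recursion. They rest on a decomposition of queries into connected databases that we call primes.
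\end{abstract}

\section{Introduction}

An auditor who archives the evidence for a rule-based decision wants the archive to be small, and wants it to remain convincing if some suppliers are later discredited. Yang \cite{yang} formalized this as the synthesis of a minimum-cost set of records that entails a Horn conclusion after every withdrawal of at most $k$ source domains. That work gives an exact algorithm, proves NP-completeness for fixed $k$, places the general problem in $\Sigma_2^P$, and solves reachability with independent edge failures by minimum-cost flow.

Its hardness proofs encode the hard instance in the rules. In applications, however, the rules are a short, stable policy, and it is the evidence that grows. One therefore wants to know which policies are tractable. In particular, does any use of recursion remain tractable once failures are correlated?

\textbf{Example 1 (Four release policies).} Consider the programs
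\begin{align*}
P_1:\quad&q\leftarrow \mathit{Licensed}(x),\mathit{Tested}(y);\\
P_2:\quad&q\leftarrow \mathit{Signed}(x),\mathit{Tested}(x);\\
P_3:\quad&q\leftarrow \mathit{Accredited}(x),\mathit{Audited}(x,y),\mathit{Signed}(y);\\
P_4:\quad&q\leftarrow \mathit{Auth}(x),\mathit{Approves}(x),\qquad
\mathit{Auth}(y)\leftarrow \mathit{Auth}(x),\mathit{Delegates}(x,y).
\end{align*}
They exhibit the four behaviors in Table~\ref{tab:main}. We prove that every Datalog program behaves like one of them.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
Query & Example & $k$ in the input & $k$ a parameter & $k\geq1$ fixed\\
\midrule
Join-free & $P_1$ & P & FPT & P\\
Inversion-free, not join-free & $P_2$ & $\Sigma_2^P$-complete & FPT & P\\
Bounded, with an inversion & $P_3$ & $\Sigma_2^P$-complete & $\Wone$-hard & P\\
Unbounded & $P_4$ & $\Sigma_2^P$-complete & $\Wone$-hard & no constant ratio$^\dagger$\\
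\bottomrule
\end{tabular}
\caption{Synthesis for a fixed program, with at most one domain per record. $^\dagger$In polynomial time, unless $\FPT=\Wone$.}
\label{tab:main}
\end{table}

Work on resilience and causality \cite{freire,thapa} asks how cheaply an answer can be destroyed, and work on smallest witnesses \cite{hu,agw} selects evidence without failures. Correlated failures have been studied for particular connectivity requirements: verifying connectivity under color faults is coNP-complete \cite{wang}, and bulk-robust network design is hard to approximate \cite{bulk}. The closest theorem in scope that we know concerns a different task. Amarilli and Ceylan \cite{ac} show that probabilistic evaluation is hard for every unbounded homomorphism-closed query on binary signatures. We know of no earlier classification of robust synthesis, even for conjunctive queries.

A reduction for an arbitrary program cannot rely on the shape of its rules, and fragments of different gadgets may combine into unintended proofs. We address both problems with \emph{primes}. A prime is a database that makes the query true in some context in which every way of deleting from it or pulling it apart is useless. Primes determine the query, their shapes determine the three boundaries, and they supply our gadgets.

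Our contributions, for at most one domain per record, are: (1) a P versus $\Sigma_2^P$-complete dichotomy, which also shows that the upper bound in \cite{yang} is tight; (2) an FPT versus $\Wone$-hard dichotomy in $k$; and (3) for fixed $k\geq1$, a dichotomy between exact solvability and inapproximability within every constant, assuming $\FPT\neq\Wone$. The last two remain valid for any fixed bound on the number of domains per record.

\section{Preliminaries}

\subsection{Databases and Datalog queries}

Fix a positive, safe Datalog program $P$ and a ground goal $q$. A \emph{database} is a finite set of facts, and $A\models Q$ means that $P$ derives $q$ from $A$. We call $Q$ a \emph{Datalog query}.

We normalize facts in the usual way. The positions of the constants of $P$ and $q$, and the equalities among the other arguments, are moved into the relation symbol. For example, $R(x,y,x)$ becomes $R_{121}(x,y)$. This is a bijection on facts. From now on there are no constants, \emph{the arguments of each fact are distinct}, and nullary symbols are allowed. Let $\omega$ be the maximum arity, and let $f[i]$ be argument $i$ of a fact $f$.

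A homomorphism $A\to A'$ is a map on elements that sends facts to facts. We write $A+A'$ for disjoint union. If $A\to Z$ and $A'\to Z$, then $A+A'\to Z$. A database is \emph{connected} if it is nonempty and its facts cannot be partitioned into two nonempty sets with no common element. Treewidth and tree-depth refer to the Gaifman graph, in which two elements are adjacent if they occur in a common fact.

We use three standard properties of $Q$ (see, e.g., \cite{ag}). It is decidable in polynomial time. It is closed under homomorphisms. Finally, there is a constant $w_P$ such that every $A\models Q$ receives a homomorphism from some $A'\models Q$ of treewidth at most $w_P$. Such an $A'$ is obtained by unfolding a proof tree while keeping the equalities within each rule instance.

The query is \emph{bounded} if, for some $r$, every database satisfying $Q$ has a subset of at most $r$ facts satisfying $Q$. Equivalently, $Q$ is a finite union of conjunctive queries. It is \emph{join-free} if its truth depends only on which normalized relation symbols occur.

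\subsection{Certification for a fixed program}

\textbf{Definition 1 (Robust synthesis, after \cite{yang}).} An instance consists of trusted facts $B$, records $\mathcal E$, domains $D$, and a failure budget $k\leq|D|$. A record $e$ asserts a fact $\alpha(e)$, depends on $\gamma(e)\subseteq D$, and has positive rational cost $c(e)$. Several records may assert the same fact. A set $C\subseteq\mathcal E$ is \emph{$k$-robust} if
\[
B\cup\{\alpha(e):e\in C,\ \gamma(e)\cap F=\varnothing\}\models Q
\qquad\text{for all }F\subseteq D\text{ with }|F|\leq k.
\]
\emph{Synthesis} finds a $k$-robust set of least total cost or reports that none exists. \emph{Budgeted synthesis} asks whether the least cost is at most a given bound.

Let $L$ be the input size. Unless stated otherwise, $|\gamma(e)|\leq1$ for every record. All lower bounds in Section~\ref{sec:hard} use $B=\varnothing$ and exactly one domain per record.

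In a \emph{labeled database}, each fact carries a set of domains, regarded as part of its relation symbol. It is $k$-robust if its facts, viewed as records, form a $k$-robust set with $B=\varnothing$. Homomorphisms of labeled databases preserve robustness. To \emph{give} a fact to a domain $s$ is to label it $\{s\}$.

\subsection{Results used from the literature}

\textbf{Fact 1 (Bounded tree-depth \cite{nom,rossman}).} Over a fixed finite signature, there are finitely many databases of tree-depth at most $h$ up to homomorphic equivalence. Consequently, $Q$ is bounded if, for some $h$, every $A\models Q$ receives a homomorphism from a database of tree-depth at most $h$ that satisfies $Q$.

\textbf{Fact 2 (Succinct Set Cover \cite{umans}).} Given 3-CNF formulas $\psi_1,\ldots,\psi_n$, consider minimizing $|I|$ subject to $\bigwedge_{i\in I}\psi_i$ being unsatisfiable. The decision version is $\Sigma_2^P$-complete. For some $\varepsilon>0$, approximation within the $\varepsilon$th power of the input size is $\Sigma_2^P$-hard.

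\textbf{Fact 3 (Unbounded treewidth \cite{grohe}).} Let $\mathcal T$ be a recursively enumerable class of structures of bounded arity and unbounded treewidth. Given $T\in\mathcal T$ and a homomorphism $\pi:G\to T$, it is $\Wone$-hard, with parameter $|T|$, to decide whether some homomorphism $h:T\to G$ satisfies $\pi\circ h=\mathrm{id}$.

This is Grohe's theorem for the cores obtained by giving each element $x$ of $T$ its own unary relation. One takes $G$ to be the product of $T$ with the target, restricted to the pairs $(x,y)$ with $y$ in the relation of $x$.

A binary constraint $j$ on variables $(u,v)$ is \emph{rectangular} if it allows exactly the pairs $(a,b)$ with $\pi_j(a)=\sigma_j(b)$, for some functions $\pi_j,\sigma_j$. Lists $\mathcal L(u),\mathcal L(v)$ of values satisfy it if $\mathcal L(u)\times\mathcal L(v)$ contains an allowed pair.

\textbf{Fact 4 (Average Baby PIH; Liu et al.\ \cite{liu}, building on \cite{grs}).} Assume $\FPT\neq\Wone$, and let $\kappa>1$ be a constant. For rectangular binary constraint systems parameterized by their number $n$ of variables, no FPT algorithm distinguishes satisfiable systems from those in which all satisfying lists have $\sum_u|\mathcal L(u)|>\kappa n$.

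In a graph with linearly ordered vertices, $v$ \emph{weakly $\rho$-reaches} $z$ if $z$ is the least vertex of some $v$--$z$ path of length at most $\rho$.

\textbf{Fact 5 (Weak coloring numbers \cite{gkrss}).} Every graph of treewidth at most $w$ has an order in which each vertex weakly $\rho$-reaches at most $\binom{\rho+w}{w}$ vertices.

\section{Primes and the Classification}

\subsection{Decomposing a query}

A \emph{piece} of $A$ is a database $X$ with a homomorphism $h:X\to A$ that is injective on facts. Thus $X$ arises by deleting facts and splitting elements, and $A$ has finitely many pieces up to renaming. The piece is \emph{proper} if $h$ is not an isomorphism. A proper piece has fewer facts than $A$, or equally many facts and more elements. The piece keeps $S\subseteq A$ \emph{intact} if $h$ maps the set $h^{-1}(S)$ of facts isomorphically onto $S$. Otherwise $h^{-1}(S)$ is a proper piece of $S$.

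\textbf{Definition 2 (Prime).} A database $W$ is a \emph{prime} of $Q$, with \emph{context} $Z$, if
\[
Z\not\models Q,\qquad Z+W\models Q,\qquad X\to Z\ \text{ for every proper piece $X$ of $W$}.
\]

A prime does not map to its context. It is therefore connected, since otherwise it would be a sum of proper pieces. Let $\pr(A)$ be the disjoint union of all pieces of $A$ that are primes.

\textbf{Lemma 1 (Prime decomposition).} $A\models Q$ if and only if $\pr(A)\models Q$.

\textit{Proof.} One direction follows from $\pr(A)\to A$. For the other, let $A\models Q$. List its pieces by increasing number of facts, breaking ties by decreasing number of elements. Their sum contains $A$, so it satisfies $Q$. Go through the list backward and discard each piece that is not a prime. When $X$ is considered, all its proper pieces are still present. If discarding $X$ falsified $Q$, the remaining sum would be a context for $X$, and $X$ would be a prime. Hence $Q$ stays true throughout. $\square$

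\textbf{Lemma 2 (Size of primes).} The query $Q$ is join-free if and only if every prime is a single fact. Moreover, the following are equivalent: $Q$ is bounded; its primes have bounded size; its primes have bounded tree-depth.

\textit{Proof.} If all primes are single facts, the symbols in $A$ determine $\pr(A)$ up to homomorphic equivalence. If a prime $W$ has two or more facts, each of them maps to its context $Z$. Then $Z$ and $Z+W$ use the same symbols and disagree on $Q$.

Suppose $Q$ is bounded by $r$. Then $Z+W$ has a satisfying subset of at most $r$ facts. This subset contains $W$, since otherwise it would map to $Z$. So $|W|\leq r$. Bounded size implies bounded tree-depth. Bounded tree-depth of primes implies that $Q$ is bounded, by Lemma 1 and Fact 1. $\square$

\subsection{Inversions and the main theorem}

The middle boundary adapts the inversions of probabilistic databases \cite{ds,js}. We define them on primes, so that they do not depend on how the program is written. A \emph{position pair} is a triple $(R,i,j)$, where $i\neq j$ are positions of the symbol $R$. Its \emph{reverse} is $(R,j,i)$.

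\textbf{Definition 3 (Inversion).} Pairs $(R,i,j)$ and $(R',i',j')$ are \emph{linked} if some prime has an $R$-fact $f$ and an $R'$-fact $g$ with $f[i]=g[i']$ and $f[j]=g[j']$. The pair $(R,i,j)$ is \emph{open} if some prime has an $R$-fact $f$ and a fact containing $f[i]$ but not $f[j]$. An \emph{inversion} is a path of links, possibly of length zero, from an open pair to a pair whose reverse is open.

\textbf{Example 2.} The body of $P_2$ is a prime with two facts. All its symbols are unary, so there is no inversion. The body of $P_3$ is a prime, with the sum of its proper pieces as context. It makes both $(\mathit{Audited},1,2)$ and its reverse open.

Join-free queries have no open pair, so they are inversion-free. Lemma 4 will show that inversion-free queries are bounded.

\textbf{Theorem 1 (Classification).} Let $Q$ be any Datalog query, and let each record depend on at most one domain.
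\begin{enumerate}
\item[(a)] If $Q$ is join-free, synthesis is in polynomial time. Otherwise budgeted synthesis is $\Sigma_2^P$-complete, and approximation within $L^\varepsilon$ is $\Sigma_2^P$-hard for some $\varepsilon>0$.
\item[(b)] If $Q$ is inversion-free, synthesis is fixed-parameter tractable in $k$. Otherwise it is $\Wone$-hard in $k$, even with unit costs.
\item[(c)] Fix $k\geq1$. If $Q$ is bounded, synthesis is in polynomial time. Otherwise, unless $\FPT=\Wone$, it has no polynomial-time approximation of constant ratio, and it has no exact polynomial algorithm even with unit costs and $k+2$ domains.
\end{enumerate}

Part (a) is Proposition 1 with Theorem 3. Part (b) is Theorems 2, 4, and 5. Part (c) is Lemma 3 with Theorems 4 and 6.

\section{Tractable Certificate Synthesis}

In this section, trusted facts are treated as records of cost zero with no dependencies.

\textbf{Proposition 1 (Join-free queries).} If $Q$ is join-free, synthesis is in polynomial time with $k$ in the input.

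\textit{Proof.} For each set $Y$ of symbols, let $n_Y$ count the domains whose selected records use exactly the symbols in $Y$. Robustness depends only on the vector $(n_Y)$ and on the symbols of the selected records that have no dependencies. There are polynomially many such profiles. Each can be tested by enumerating how many domains of each kind fail. A domain supplies $Y$ most cheaply through its cheapest record for each symbol in $Y$. A cheapest selection with a given profile is therefore found by a minimum-cost assignment of domains to sets $Y$. $\square$

The remaining algorithms allow $|\gamma(e)|\leq d$ for any fixed $d\geq1$.

\textbf{Lemma 3 (Small certificates).} If $Q$ is bounded by $r\geq1$, every $k$-robust set $C$ has a $k$-robust subset of at most $s=r(rd+1)^k$ records. Hence synthesis is polynomial for fixed $k$.

\textit{Proof.} Build a search tree whose nodes are failure sets, with root $\varnothing$. At a node $F'$, choose at most $r$ records of $C$ that survive $F'$ and entail the goal. If $|F'|<k$, create a child $F'\cup\{u\}$ for each of the at most $rd$ domains $u$ on which these records depend. At most $s$ records are chosen in total. Given $F$ with $|F|\leq k$, take a deepest node $F'\subseteq F$. Its records survive $F$. For fixed $k$, we can enumerate and test all sets of at most $s$ records. $\square$

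The next lemma is the analogue for primes of the unfolding that Amarilli, Bourhis, and Senellart \cite{abs} give for inversion-free unions of conjunctive queries.

\textbf{Lemma 4 (Unfolding).} Let $Q$ be inversion-free. Every database $A$ has a piece $A^*$ of tree-depth at most $\omega$ that retains all facts, such that for every $X\subseteq A$ satisfying $Q$, the corresponding $X^*\subseteq A^*$ satisfies $Q$. In particular, $Q$ is bounded.

\textit{Proof.} Relate two argument positions of facts of $A$ if they hold the same element in some prime piece of $A$. The elements of $A^*$ are the classes of the equivalence relation so generated. Every prime piece of $X$ maps to $X^*$. Thus $X\models Q$ implies $X^*\models Q$, by Lemma 1.

For an element $x$ of $A^*$, let $\Phi(x)$ be the set of facts containing it. Let $f$ be an $R$-fact of $A^*$ with $x=f[i]$ and $y=f[j]$, and suppose $\Phi(x)\not\subseteq\Phi(y)$. There is a sequence of positions $(f_0,i_0)=(f,i),\ldots,(f_l,i_l)$ in which consecutive positions are related and $f_l$ does not contain $y$. Put $j_0=j$, and follow the sequence while maintaining $f_h[j_h]=y$. Consider the prime piece that relates $(f_h,i_h)$ to $(f_{h+1},i_{h+1})$. If in that piece $f_{h+1}$ also contains the element at $(f_h,j_h)$, let $j_{h+1}$ be its position. The invariant is then preserved, and the two position pairs are linked. Otherwise the current position pair is open. The second case must occur, because $f_l$ does not contain $y$. So a path of links joins $(R,i,j)$ to an open pair.

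If also $\Phi(y)\not\subseteq\Phi(x)$, the same holds for $(R,j,i)$. Reversing every pair on this second path produces an inversion. Hence any two sets $\Phi(x),\Phi(y)$ are nested or disjoint. Make $y$ an ancestor of $x$ when $\Phi(x)\subseteq\Phi(y)$, breaking ties by a fixed order. This is a forest order in which adjacent elements are comparable. Every fact containing $x$ contains all its ancestors, so the depth is at most $\omega$. Boundedness follows from Fact 1. $\square$

\textbf{Theorem 2 (Inversion-free queries).} If $Q$ is inversion-free and $d$ is fixed, synthesis takes time $g(k)L^{\omega+O(1)}$ for a computable function $g$.

\textit{Proof.} Take $s$ from Lemma 3. By color coding \cite{ayz}, we can construct $2^{O(ds)}L^{O(1)}$ maps $\chi:D\to[ds]$ such that each set of at most $ds$ domains is mapped injectively by one of them. For each $\chi$, let $G_\chi$ consist of the facts $\alpha(e)$ labeled $\chi(\gamma(e))$. The weight of a labeled fact is the least cost of a record producing it.

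Enumerate the $k$-robust labeled databases $T$ over $[ds]$ with at most $s$ facts and tree-depth at most $\omega$. For each $T$ and $\chi$, find a homomorphism $T\to G_\chi$ minimizing the sum, over the facts of $T$, of the weights of their images. This is standard dynamic programming on a tree decomposition with bags of size at most $\omega$. Return the records of the best image found, or report infeasibility if there is none.

Any such image is robust in the original instance, since a withdrawal $F$ removes only records whose labels meet $\chi(F)$, and $|\chi(F)|\leq k$. Its cost is at most the computed weight. Conversely, let $C$ be optimal with $|C|\leq s$, and let $\chi$ be injective on the domains it uses. Then $C$ remains robust under the labels $\chi(\gamma(e))$. Apply Lemma 4 to $\alpha(C)$, and label the unfolded fact of each $e\in C$ by $\chi(\gamma(e))$. The result is one of the enumerated databases, and it maps to $G_\chi$ with weight at most $\cost(C)$. $\square$

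\section{Computational Hardness}\label{sec:hard}

\subsection{Every join reaches the second level}

\textbf{Theorem 3 (Unrestricted failure budget).} If $Q$ is not join-free, budgeted synthesis is $\Sigma_2^P$-complete, and approximation within $L^\varepsilon$ is $\Sigma_2^P$-hard for some $\varepsilon>0$.

\textit{Proof.} Membership follows by guessing $C$ and checking all withdrawals. For hardness, take $\psi_1,\ldots,\psi_n$ as in Fact 2 and build a graph. For each $i$, create a two-vertex clique $\{y_i,\bar y_i\}$. For each clause of $\psi_i$, create a clique with one vertex per literal and one escape vertex, and join the escape vertex to $\bar y_i$. Join all pairs of vertices that represent complementary literals. Let $t$ be the number of cliques created.

An independent set of size $t$ takes one vertex from each clique. If it avoids $y_i$, it contains $\bar y_i$ and must take a literal from every clause of $\psi_i$. If it contains $y_i$, it may take the escape vertices of $\psi_i$. Hence an independent $t$-set avoiding $\{y_i:i\in I\}$ exists exactly when $\bigwedge_{i\in I}\psi_i$ is satisfiable.

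Let $D$ be the vertex set and $k=|D|-t$. By Lemma 2, there is a prime $W$ with at least two facts; let $Z$ be its context. Create records for the following disjoint copies:
\begin{itemize}
\item for each vertex $u$, a copy of $Z$ given to $u$;
\item for each edge $uv$, a copy of $W$ with one fact given to $u$ and the others to $v$;
\item for each $i$, a copy $W_i$ of $W$ given to $y_i$.
\end{itemize}
The records of each $W_i$ cost $1$ in total. All other records together cost $1/2$.

Suppose $\bigwedge_{i\in I}\psi_i$ is unsatisfiable. Any $t$ surviving vertices include an edge or some $y_i$ with $i\in I$. So selecting everything except the $W_i$ with $i\notin I$ always leaves a copy of $Z+W$. This certificate costs $|I|+1/2$.

Conversely, let $C$ be robust, and let $I$ consist of the $i$ for which $C$ contains all records of $W_i$. Then $|I|\leq\cost(C)$. Suppose an independent $t$-set avoids $\{y_i:i\in I\}$, and withdraw all other vertices. No copy of $W$ survives in full, so the surviving facts map to $Z$, a contradiction. Thus $\bigwedge_{i\in I}\psi_i$ is unsatisfiable. The two optima differ by at most $1/2$, and Fact 2 gives both claims. $\square$

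Grounding a fixed program takes polynomial time. The ground Horn problem of \cite{yang} is therefore $\Sigma_2^P$-complete as well.

\subsection{Certificates that cannot be pulled apart}

The next two lower bounds force certificates to have large treewidth. The treewidth of minimal solutions plays a similar role in directed Steiner problems \cite{fm}.

\textbf{Lemma 5 (Templates).} Suppose that for every $w$ there are $D$, $k$, and a $k$-robust database with singleton labels over $D$, all of whose $k$-robust pieces have treewidth at least $w$. Then unit-cost synthesis is $\Wone$-hard in $k$. If $D$ and $k$ do not depend on $w$, then unit-cost synthesis with this $D$ and $k$ is not polynomial unless $\FPT=\Wone$.

\textit{Proof.} Call $(T,D,k)$ \emph{tight} if $T$ is a $k$-robust database with singleton labels over $D$ and has no $k$-robust proper piece. Tightness is decidable, and every robust database has a tight piece. So the tight databases form a recursively enumerable class of unbounded treewidth. For the second claim, restrict this class to the given $D$ and $k$.

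Take an instance $\pi:G\to T$ of Fact 3, and find suitable $D$ and $k$ for $T$ by enumeration. Each fact of $G$ has distinct arguments because its image does. Make these labeled facts records of unit cost. If $\pi\circ h=\mathrm{id}$, then $h(T)$ is a robust set of $|T|$ records.

Conversely, let $C\subseteq G$ be robust with $|C|\leq|T|$. Its image $\pi(C)$ is robust, so $\pi(C)=T$ by tightness. Hence $\pi$ is bijective on the facts of $C$, and $C$ is a robust piece of $T$. By tightness again, $\pi$ restricts to an isomorphism on $C$, whose inverse is the required $h$. This is an FPT reduction, and both claims follow. $\square$

\subsection{Recursion is hard with three domains}

\textbf{Theorem 4 (Few domains).} Let $Q$ be unbounded. Unit-cost synthesis is $\Wone$-hard in $k$. For each fixed $k\geq1$, it is not polynomial even with $k+2$ domains, unless $\FPT=\Wone$.

\textit{Proof.} Fix $w\geq2$. By Lemma 2, the primes have unbounded tree-depth. Their Gaifman graphs thus contain arbitrarily long paths, because tree-depth is at most the height of a depth-first search forest. Take a prime $W$ with context $Z$ and a sufficiently long path, and choose for each path vertex a fact containing it.

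Each set of elements is the argument set of at most $\omega$ of these choices. The sunflower lemma \cite{er} and the pigeonhole principle therefore give $w^2$ distinct chosen facts with the same symbol that agree on a common set of positions and otherwise share no elements. Name them $f_{ij}$, for $i,j\in[w]$, so that their path vertices $x_{ij}$ occur along the path in lexicographic order. Let $\Delta$ be the set of these facts.

There is a permutation $\theta$ of the elements of $\Delta$ with $\theta(f_{ij})=f_{ji}$. Extend $\theta$ by sending the other elements of $W$ to distinct fresh elements, and put $W'=\theta(W)$. Both $W$ and $W'$ contain $\Delta$, and every element they share occurs in $\Delta$.

Let row $i$ be the subpath from $x_{i1}$ to $x_{iw}$, and let column $j$ be the image of row $j$ under $\theta$. The rows are pairwise disjoint, as are the columns. Row $i$ and column $j$ each contain an element of $f_{ij}$, so they meet or are adjacent. The unions of a row and a column are thus connected and pairwise touching, and any set of fewer than $w$ vertices misses one of them. They form a bramble of order at least $w$, so $W\cup W'$ has treewidth at least $w-1$ \cite{st}.

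Build $T$ over the domains $1,\ldots,k+2$. Give $W\setminus\Delta$ to domain 1, $W'\setminus\Delta$ to domain 2, and $\Delta$ to domain 3. On fresh elements, add:
\begin{itemize}
\item a third copy of $W$, with one fact given to domain 1 and the others to domain 2;
\item a copy of $Z$ for each of the domains 1 and 2;
\item a copy of $Z+W$ for each domain greater than 3.
\end{itemize}
Any two domains together hold a copy of $Z+W$, so $T$ is $k$-robust.

Suppose only domains 1 and 3 survive. What remains of $T$ is the sum of the first copy of $W$, a proper subset of the third copy, and $Z$. If a piece of $T$ does not keep the first copy intact, its surviving part maps to $Z$. So every robust piece keeps $W$ intact. The same argument with domains 2 and 3 applies to $W'$. Each labeled fact of $\Delta$ has a single preimage in the piece, so the two embeddings agree on the shared elements. Every robust piece therefore contains a copy of $W\cup W'$, and Lemma 5 applies. $\square$

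With only $k+1$ domains and one domain per record, each domain must entail the goal on its own, and the problem splits into instances without failures. So $k+2$ is the first number of domains at which robustness itself can cause hardness.

\subsection{Inversions}

For a bounded query we must force many small primes at once. They may need incompatible contexts, and their union may contain unintended primes. The following lemma gives each intended prime a withdrawal that only it survives.

\textbf{Lemma 6 (Forcing).} Let $Q$ be bounded, let $A$ be a database, and let $\mathcal S$ be a nonempty family of subsets of $A$, each a prime with at least two facts. For some $k$, there is a $k$-robust database $T$ with singleton labels that contains a labeled copy of $A$, such that every $k$-robust piece of $T$ keeps every $S\in\mathcal S$ intact.

\textit{Proof.} \emph{Maximal contexts.} By Lemma 2, there are finitely many primes up to isomorphism. Call a set $\mathcal Z$ of them \emph{maximal} if its sum $Z$ falsifies $Q$ and no larger set has this property. Let $\mathcal O$ consist of the primes outside $\mathcal Z$ whose proper prime pieces all lie in $\mathcal Z$. Then, for every $X$,
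\begin{equation}
Z+X\models Q\quad\Longleftrightarrow\quad X\text{ has a piece in }\mathcal O.\label{eq:obs}
\end{equation}
The implication from right to left follows from maximality. If $Z+X\models Q$, Lemma 1 gives a prime piece $O\notin\mathcal Z$ of $Z+X$. It is connected, and it does not map to $Z$ because $Z+O\models Q$. So it is a piece of $X$. Passing to proper prime pieces outside $\mathcal Z$ for as long as possible yields a member of $\mathcal O$.

Let $S\in\mathcal S$ have context $Y$. Since $\pr(Y)\not\models Q$, the prime pieces of $Y$ extend to a maximal set $\mathcal Z_S$. Define $Z_S$ and $\mathcal O_S$ accordingly. By \eqref{eq:obs}, $Z_S+Y\not\models Q$. Every proper prime piece of $S$ maps to $Y$, so it belongs to $\mathcal Z_S$ by maximality. Also $S\notin\mathcal Z_S$, since $Y+S\models Q$. Hence $S\in\mathcal O_S$.

\emph{Construction.} Let $I_S$ be the set of facts of $A$ whose symbols occur in no member of $\mathcal O_S$. It is disjoint from $S$. Put $t=|A|+1$. Give each fact $f\in A$ its own domain, also called $f$. For each $S$, add a set $U_S$ of $t-|S|-|I_S|\geq1$ new domains. Put $k=|D|-t$. Add the following disjoint copies on fresh elements, for every $S\in\mathcal S$ and $u\in U_S$:
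\begin{enumerate}
\item[(i)] a copy of $Z_S$, given to $u$;
\item[(ii)] for each $S'\neq S$ with $\mathcal Z_{S'}=\mathcal Z_S$ and each $u'\in U_{S'}$, a copy of $S$ with one fact given to $u'$ and the others to $u$;
\item[(iii)] for each $f\in A\setminus(S\cup I_S)$, a copy of a member of $\mathcal O_S$ that uses the symbol of $f$, with one fact of that symbol given to $f$ and the others to $u$.
\end{enumerate}

\emph{Robustness.} Any $t$ domains include some $u\in U_S$, which supplies $Z_S$. Suppose they also include some $u'\in U_{S'}$ with $S'\neq S$. Then $Q$ holds by (ii) if $\mathcal Z_S=\mathcal Z_{S'}$, and by (i) and maximality otherwise. If they include some $f\in A\setminus(S\cup I_S)$, then $Q$ holds by (iii). In the remaining case they are exactly $U_S\cup S\cup I_S$, and $Z_S+S$ survives.

\emph{Intactness.} Let exactly the domains $U_S\cup S\cup I_S$ survive. What remains of $T$ is the sum of $S\cup I_S$ and of parts of three kinds:
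\begin{itemize}
\item copies of $Z_S$;
\item proper subsets of members of $\mathcal O_S$, from (ii), and from (iii) with $u\in U_S$;
\item single facts whose symbols occur in $S\cup I_S$, from (iii) with $u\notin U_S$.
\end{itemize}
No such part has a piece in $\mathcal O_S$. For the first kind this follows from \eqref{eq:obs}, and for the second from the definition of $\mathcal O_S$. A fact of the third kind either is isomorphic to a proper piece of $S$, or has a symbol that no member of $\mathcal O_S$ uses.

Let $h:T'\to T$ be a robust piece. Its surviving part satisfies $Q$, so by \eqref{eq:obs} it has a piece $O\in\mathcal O_S$. Since $O$ is connected, it lies over $S\cup I_S$. Since it uses no symbol of $I_S$, it is a piece of $h^{-1}(S)$. No member of $\mathcal O_S$ is a proper piece of $S$, so $S$ is intact. $\square$

\textbf{Theorem 5 (Inversions are hard).} If $Q$ is bounded and has an inversion, unit-cost synthesis is $\Wone$-hard in $k$.

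\textit{Proof.} Let $\nu_0,\ldots,\nu_l$ be a shortest inversion. Choose a prime $W_0$ witnessing that $\nu_0$ is open, primes $W_i$ linking $\nu_{i-1}$ to $\nu_i$ for $1\leq i\leq l$, and a prime $W_{l+1}$ witnessing that the reverse of $\nu_l$ is open. Each has at least two facts.

Rename elements successively so that $W_i$ and $W_{i+1}$ share the fact representing $\nu_i$, and all other elements of $W_{i+1}$ are fresh. The shared facts all hold the same two elements $x,y$ in their distinguished positions. Some $g\in W_0$ contains $x$ but not $y$, and some $g'\in W_{l+1}$ contains $y$ but not $x$.

For $a,b\in[w]$, obtain $W_i^{ab}$ from $W_i$ by renaming $x$ to a fresh $x_a$ and $y$ to a fresh $y_b$, leaving all other elements unchanged. Apply Lemma 6 to the family of all $W_i^{ab}$ and their union $A$.

Each $W_i^{ab}$ embeds in any robust piece, as the inverse of the piece's homomorphism. Two of these embeddings agree on the elements of any fact they share. For fixed $a,b$, they thus all agree on $x_a$ and $y_b$, whose images are adjacent. The copy of $g$ depends only on $a$, so the image of $x_a$ does not depend on $b$. Likewise, by $g'$, the image of $y_b$ does not depend on $a$. The Gaifman graph of the piece therefore contains $K_{w,w}$, which has treewidth $w$. Lemma 5 applies. $\square$

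\subsection{Recursion excludes every constant ratio}

For approximation we need two jointly necessary facts with many disjoint separators between them. A large prime need not provide this, since a few hub elements can make its diameter small. We therefore work relative to a set $K$ of hubs.

A \emph{$K$-homomorphism} fixes the elements of $K$. The sum $X+_KY$ is a union of copies that keep their elements in $K$ and are otherwise disjoint. Two facts are \emph{$K$-adjacent} if they share an element outside $K$. This defines the $K$-distance and the $K$-components of a database.

\textbf{Lemma 7 (Distant facts).} Let $Q$ be unbounded. For every $\rho\geq1$ there are $K$, $Z$, $W$, and facts $f,g\in W$ at $K$-distance greater than $\rho$ in $W$, such that $Z\not\models Q$, $Z+_KW\models Q$, and both $W\setminus\{f\}$ and $W\setminus\{g\}$ have $K$-homomorphisms to $Z$.

\textit{Proof.} The \emph{ball} of a fact in $A$ is the set of facts within $K$-distance $\rho$ of it. Let $A^K$ be the $K$-sum of the balls of all facts of $A$. Note that $A^K\to A$.

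Suppose first that $A\models Q$ and $A^K\not\models Q$ for some $A$ and $K$. Starting from $A^K$, add the subsets of $A$ by $K$-sums, in order of size, until $Q$ becomes true. Let $W$ be the last subset added and $Z$ the preceding sum. Every proper subset of $W$ has a $K$-homomorphism to $Z$. The set $W$ itself has none, since $Z+_KW\models Q$. So $W$ is nonempty and lies in no ball. It thus has two facts at $K$-distance greater than $\rho$ in $A$, and hence in $W$, as required.

Now suppose that $A\models Q$ implies $A^K\models Q$ for all $A$ and $K$. We show that $Q$ is bounded. The argument follows the splitter game of \cite{gks}; deleting hubs from Datalog witnesses goes back to \cite{ag}. By Fact 1 and the choice of $w_P$, it suffices to map a satisfying database of bounded tree-depth into each $A_0\models Q$ of treewidth at most $w_P$. Order the elements of $A_0$ as in Fact 5, so that each weakly $(2\rho+1)$-reaches at most $\ell$ elements, where $\ell$ depends only on $\rho$ and $w_P$.

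Put $K_0=\varnothing$ and $A_{i+1}=A_i^{K_i}$. Every $A_i$ satisfies $Q$ and maps to $A_0$. In each summand of $A_{i+1}$, the set of elements outside $K_i$, if nonempty, is a \emph{cell} of level $i+1$. Its \emph{leader} is the element with the least image in $A_0$. Obtain $K_{i+1}$ by adding these leaders to $K_i$.

Any two elements of a cell are joined within the cell by a path of length at most $2\rho+1$. No fact of $A_i$ meets two cells of level $i$. So for $i\geq1$, each cell of level $i+1$ is a copy of a subset of one cell of level $i$, its \emph{parent}, and this subset omits the parent's leader. By induction, each cell maps injectively to $A_0$.

Let $v$ be the image of an element of a cell of level $i$. The leaders of that cell and of its ancestors have $i$ distinct images. Each is least in the image of its own cell, which contains $v$, so $v$ weakly $(2\rho+1)$-reaches all of them. Hence $i\leq\ell$. There are thus no cells of level $\ell+1$, and every element of $A_{\ell+1}$ is a leader.

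Follow a fact of $A_{\ell+1}$ back through its preimages under copying in $A_\ell,\ldots,A_1$. At each level, the copy meets at most one cell of that level, and these cells form a chain under the parent relation. The elements of the final fact are leaders of cells in this chain. The forest of leaders therefore witnesses that $A_{\ell+1}$ has tree-depth at most $\ell$. So $Q$ is bounded, a contradiction. $\square$

The reduction uses one failure scenario per constraint, as do label-cover reductions for connectivity under several conditions \cite{wu}.

\textbf{Theorem 6 (Inapproximability).} Let $Q$ be unbounded and fix $k\geq1$. Unless $\FPT=\Wone$, synthesis has no polynomial-time approximation of constant ratio.

\textit{Proof.} First let $k=1$. Take a rectangular system with $n$ variables and constraints $1,\ldots,p$. Intersecting the constraints on each pair of variables preserves rectangularity and both cases of Fact 4, so we may assume $2\leq p\leq n^2$. Find $K,Z,W,f,g$ as in Lemma 7 for $\rho=p$ by exhaustive search, in time depending only on $p$. For $i\in[p]$, let $\Lambda_i$ be the set of facts of $W$ at $K$-distance exactly $i$ from $f$. These layers contain neither $f$ nor $g$.

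\emph{Construction.} Let $D=[p]$. All copies below keep the elements of $K$.
\begin{itemize}
\item For each variable $u$ and value $a$, create fresh copies $f_{u,a}$ of $f$ and $g_{u,a}$ of $g$. Each has two records of cost $1$, in domains 1 and 2.
\item For each constraint $j$ on $(u,v)$ and each allowed pair $(a,b)$, extend $f_{u,a}$ and $g_{v,b}$ by fresh elements to a copy $W_{j,a,b}$ of $W$. This is possible because $f$ and $g$ share only elements of $K$. Create one record for each other fact of this copy. Its domain is $i$ if it copies a fact of $\Lambda_i$ with $i\neq j$, and is otherwise any domain different from $j$.
\item Add a fresh copy of $Z$, with records in both domains 1 and 2 for each fact.
\end{itemize}
The records in the last two items cost $1$ in total. Sending each copied element to its original defines a $K$-homomorphism $\eta$ from the facts of the first two items to $W$.

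\emph{Completeness.} Given a satisfying assignment $(a_u)$, select the records of all $f_{u,a_u}$ and $g_{u,a_u}$, and all records of the last two items. The cost is $4n+1$. If domain $j$ fails, where $j$ constrains $(u,v)$, then $Z+_KW_{j,a_u,a_v}$ survives. So the selection is robust.

\emph{Soundness.} Let $C$ be robust. Let $\mathcal L(u)$ consist of the values $a$ for which $C$ contains a record of $f_{u,a}$ or $g_{u,a}$. Then $\sum_u|\mathcal L(u)|\leq\cost(C)$. Suppose these lists violate a constraint $j$ on $(u,v)$, and withdraw domain $j$.

Call an element of $W$ outside $K$ \emph{near} if it occurs in a fact at $K$-distance less than $j$ from $f$, and \emph{far} otherwise. Outside $K$, the elements of $f$ are near and those of $g$ are far. Only facts of $\Lambda_j$ can contain elements of both kinds.

Assign tags to the elements outside $K$ in the first two items. For all $a$ and $b$, the elements of $f_{u,a}$ receive the tag $\pi_j(a)$, and those of $g_{v,b}$ receive $\sigma_j(b)$. Every other copy of $f$ or $g$ has a new tag of its own. In each copy of $W$, near elements take the tag of its copy of $f$, and far elements take the tag of its copy of $g$.

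No surviving fact contains two different tags. In a copy made for a constraint other than $j$, the records of $\Lambda_j$ have failed. In a copy $W_{j,a,b}$, the two tags coincide. So each $K$-component of the surviving facts from the first two items has at most one tag.

If such a component contained copies of both $f$ and $g$, they would be $f_{u,a}$ and $g_{v,b}$ with $\pi_j(a)=\sigma_j(b)$, and the lists would satisfy $j$. Hence $\eta$ maps each component into $W\setminus\{f\}$ or $W\setminus\{g\}$, and each component has a $K$-homomorphism to $Z$. Components share only elements of $K$, so all surviving facts together map to $Z$. This contradicts robustness. The lists therefore satisfy every constraint.

On a satisfiable system, an algorithm of ratio $\beta$ returns a certificate of cost at most $5\beta n$. On a negative instance of Fact 4 with $\kappa=5\beta$, no such certificate exists. The reduction is FPT, so the case $k=1$ follows.

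For larger $k$, add $k-1$ domains, each holding a fresh database that satisfies $Q$, and include their records among those of total cost $1$. After these records are selected, only withdrawals containing all the new domains matter, and the same two arguments apply. $\square$

\subsection{Overlapping dependencies and recognition}

\textbf{Corollary 1 (Several domains per record).} If $|\gamma(e)|\leq d$ for a fixed $d\geq2$, parts (b) and (c) of Theorem 1 hold unchanged, and budgeted synthesis is $\Sigma_2^P$-complete for every nonconstant $Q$. If $|\gamma(e)|$ is unrestricted, synthesis is NP-hard at $k=1$ for every nonconstant $Q$.

\textit{Proof.} Lemma 3 and Theorem 2 allow any fixed $d$. By Lemma 1, a nonconstant query has a prime $W$; let $Z$ be its context. In the proof of Theorem 3, let every record of the copy for an edge $uv$ depend on $\{u,v\}$. That proof then works even if $|W|=1$. For the last claim, reduce from Set Cover. Let $D$ be the universe and trust $Z$. For each set $S$, create a disjoint copy of $W$ of total cost $1$ whose records depend on $D\setminus S$. A selection is $1$-robust exactly when its complete copies form a cover. $\square$

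Boundedness of Datalog is undecidable in general \cite{gmsv}. Given a bound $r$, however, the row of Table~\ref{tab:main} is computable. Every prime then has at most $r$ facts, and its context can be replaced by the sum of that context's subsets of at most $r$ facts, one per isomorphism type. A finite search thus lists all primes.

\section{Conclusion}

We classified robust certificate synthesis for every fixed Datalog program. With at most one source per record, joins mark the boundary of polynomial time, inversions mark the boundary of fixed-parameter tractability, and recursion marks the boundary of tractability for a fixed positive failure budget. In particular, unless $\FPT=\Wone$, no essentially recursive program admits an efficient algorithm under correlated failures, even a constant-ratio approximation against a single failure. Our results do not classify the case $k=0$ or the case in which all records fail independently. We also leave open whether the assumption in Theorem 1(c) can be weakened to $\mathrm P\neq\mathrm{NP}$, since our proofs give no polynomial bound on the size of the gadgets.

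\end{document}
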